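# Existence Without Convexity and Absence of Chattering in Nonlinear Optimal Control Problems With Small Attractive Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear optimal control problems with fixed final time, terminal constraints, a state delay and an additively coupled control delay. No convexity is assumed, so the non-delayed problem may have only a relaxed solution, and this solution may chatter. We attach to the non-delayed extremal an explicit kernel, built from first derivatives of the dynamics, and call the delays attractive when it is positive. Assume that the relaxed non-delayed solution is unique and satisfies rank and nondegeneracy conditions, which allow sliding arcs, singular arcs of any order and Fuller points. We prove that, for all small attractive delays, an ordinary optimal control exists and every optimal control has finitely many jumps. For a single delay $\varepsilon$ and at most two competing control values, the jumps are at least $\varepsilon$ apart and their number is $O(\varepsilon^{-2/3})$, with a sharp exponent. In that case, if the non-delayed solution slides or chatters, no continuous path of local minimizers leads from it to positive delays, although states and adjoint vectors are continuous at zero delay. Examples show that the sign condition cannot be dropped, and that Filippov's convexity condition does not give existence when the control is delayed.

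## 1. Introduction

### 1.1. Delayed Problems and Their Relaxation

Let $\Omega\subset\mathbb R^m$ be compact and let $T,\Delta>0$. Fix a Lipschitz initial state $\phi^1:[-\Delta,0]\to\mathbb R^n$ and a measurable initial control $\phi^2:[-\Delta,0)\to\Omega$. For $\tau=(\tau^1,\tau^2)\in[0,\Delta]^2$, consider the system

$$
\dot x(t)=f_1\big(x(t),x(t-\tau^1),u(t)\big)+f_2\big(x(t),x(t-\tau^1),u(t-\tau^2)\big),\qquad u(t)\in\Omega, \tag{1}
$$

with these initial data. The problem $(\mathbf{OCP})_\tau$ is to minimize $g^0(x(T))$ subject to $g(x(T))=0$. Here $g$ takes values in $\mathbb R^{n'}$, $n'\ge0$, and $f_1,f_2,g^0,g$ are smooth. Integral costs and time-dependent data are covered by adding state variables. We write $(\mathbf{OCP})=(\mathbf{OCP})_0$ and $\varepsilon=\tau^1+\tau^2$.

A *relaxed control* is a measurable family $\mu=(\mu_t)_{t\in[0,T]}$ of probability measures on $\Omega$. Functions of $u$ are extended linearly to signed measures. Relaxed controls form a compact metrizable space for the weak topology of the measures $dt\,\mu_t$. Since the two control terms in (1) are added, this is the appropriate relaxation [3]. Non-additive couplings need other constructions [4].

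We set $\|\mu'-\mu\|=\int_0^TW_1(\mu'_t,\mu_t)\,dt$, where $W_1$ is the Kantorovich distance. For ordinary controls this is the $L^1$ distance. A *local minimizer* always means a local minimizer of the relaxed problem for this distance.

When $\Omega=\{-1,1\}$, the relaxed problem is the general single-input control-affine problem with $|u|\le1$. Its ordinary controls are the bang-bang ones.

### 1.2. Existence and Continuation on the Delays

Bonalli, Hérissé and Trélat [1] proposed to solve $(\mathbf{OCP})_\tau$ by shooting, with a continuation on $\tau$ that starts from $(\mathbf{OCP})$. Their justification is the continuity at $\tau=0$ of the optimal state and of the adjoint vector. Their theorem makes two kinds of assumptions on the unknown delayed solutions. Optimal controls are required to be continuous or to take extreme values. When the control is delayed and enters nonlinearly, they are also assumed to exist.

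Existence is a real difficulty. It is observed in [1] that Filippov's argument [5] needs convexity of all the stacked systems produced by Guinn's reduction [6], and that the proof in [7] does not work under the usual convexity condition. The later version [2] treats control delays for control-affine problems.

This leaves two questions. Can existence and regularity of the delayed optimal controls be read off the non-delayed problem? Does continuity at $\tau=0$ provide a path of minimizers that a continuation can follow?

### 1.3. Chattering

Without delays, optimal controls can be very irregular. They may switch infinitely often in finite time [8], and chattering extremals can persist under smooth perturbations [9, 10]. Every measurable function with values in $[-1,1]$ is a time-optimal control of some smooth system [11]. For generic single-input systems, the general regularity theorem of [12] still allows iterated accumulations of switchings. Caponigro, Ghezzi, Piccoli and Trélat [13] remove chattering by adding a total variation term to the cost. We show that a delay already present in the model can have the same effect.

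Our argument is of second order. Bounding numbers of switchings through the second variation goes back to Agrachev and Gamkrelidze [14]. Conditions for singular controls based on needle variations are surveyed in [15], and versions with delays, including multipoint ones, appear in [16, 17]. In the theory of phase transitions, it is known that a short-range attraction acts as a perimeter [18], and the exponent $2/3$ is that of Müller's periodic microstructures [19].

### 1.4. Main Contribution and Paper Structure

The main result is that, under nondegeneracy assumptions on $(\mathbf{OCP})$, a sign condition along the non-delayed extremal forces the delayed optimal controls to exist and to have finitely many jumps.

The mechanism is as follows. Suppose that two control values alternate $N$ times within one delay interval. Favor the first value slightly at each of these alternations, and compensate at $N$ distant ones. The loss in the Hamiltonian is of order $N$. The nearby changes interact pairwise through the delay and produce a gain of order $N^2$. The distant alternations are available precisely because the non-delayed solution is irregular.

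Section 2 states the results and their consequence for continuation. Section 3 contains three examples, including Fuller's problem with a delay. The proofs are in the appendices.

## 2. Existence and Regularity Theorem for $(\mathbf{OCP})_\tau$

### 2.1. Main Result

Put $F_u(x)=f_1(x,x,u)+f_2(x,x,u)$ and $[X,Y]=DY\,X-DX\,Y$. We denote by $\partial_x$ and $\partial_y$ the derivatives with respect to the present and the delayed state.

The nonzero delays split into finitely many cones on which the order of the numbers

$$0,\quad \tau^1,\quad \tau^2,\quad |\tau^1-\tau^2|,\quad \tau^1+\tau^2,$$

equalities included, does not change. Fix one such cone $\mathcal C$. Let $d(\tau)$ be the smallest positive number in this list.

**Common assumptions:**

- $(A_1)$ The trajectories of all relaxed controls, for all $\tau$, are defined on $[0,T]$ and stay in a fixed bounded set.
- $(A_2)$ The relaxed version of $(\mathbf{OCP})$ has a unique solution $\bar\mu$, with trajectory $\bar x$.
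- $(A_3)$ Let $S$ be the support of $dt\,\bar\mu_t$ in $(0,T)\times\Omega$. Let $\Phi(t)$ be the transition matrix from $t$ to $T$ of the linearized non-delayed system, and put $\Gamma(t,u)=Dg(\bar x(T))\Phi(t)F_u(\bar x(t))$. Then $\mathbb R^{n'}$ is spanned by the following vectors:
  - $\Gamma(t,a)-\Gamma(t,b)$, where $(t,a),(t,b)\in S$;
  - $\partial_u\Gamma(t,a)e$, where $(t,a)\in S$, $\Omega$ is a smooth submanifold near $a$, and $e\in T_a\Omega$.

Assumption $(A_3)$ is void for a free endpoint. It implies that $\bar\mu$ has a unique extremal lift, which is normal (Lemma A.1). Let $\bar p$ be its adjoint vector, normalized by $\psi^0=-1$. Let $\mathcal M(t)$ be the set of maximizers on $\Omega$ of

$$\bar H(t,u)=\langle\bar p(t),F_u(\bar x(t))\rangle .$$

A maximizer is *nondegenerate* if $\Omega$ is a smooth submanifold near it and the Hessian along $\Omega$ is negative definite. This includes isolated points of $\Omega$, and interior points satisfying the strict Legendre condition.

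- $(A_4)$ For every $t\in[0,T]$, all elements of $\mathcal M(t)$ are nondegenerate. The sets $\mathcal M(0)$ and $\mathcal M(T)$ are singletons. If $\tau^2>0$ on $\mathcal C$, the function $\langle\bar p(T),f_1(\bar x(T),\bar x(T),\cdot)\rangle$ also has a single maximizer on $\Omega$, which is nondegenerate.

Each $\mathcal M(t)$ is then finite. Given $t_0$, choose small disjoint closed neighborhoods $O_a\subset\Omega$ of the points $a\in\mathcal M(t_0)$. We say that $a$ is *present* in an interval $I$, for a control $\mu$, if $\int_I\mu_t(O_a)\,dt>0$.

Let $\operatorname{Alt}_{ab}(\mu,I)$ be the supremum of the number of disjoint subintervals of $I$ in each of which both $a$ and $b$ are present. Distinct points $a,b\in\mathcal M(t_0)$ *alternate at $t_0$* if $\operatorname{Alt}_{ab}(\bar\mu,I)=\infty$ for every open interval $I\ni t_0$. This covers chattering points and all points of a closed sliding arc.

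We now define the kernel. Put $\alpha_1=0$ and $\alpha_2=\tau^2$. For signed measures $\nu,\nu'$ on $\Omega$ and $i,j\in\{1,2\}$, consider the bilinear forms and lags

$$
\begin{aligned}
&\langle\bar p,\partial_xf_i(\nu)\,f_j(\nu')\rangle&&\text{with lag }\ \alpha_j-\alpha_i,\\
&\langle\bar p,\partial_yf_i(\nu)\,f_j(\nu')\rangle&&\text{with lag }\ \tau^1+\alpha_j-\alpha_i .
\end{aligned} \tag{2}
$$

They are evaluated at $\bar p(t)$ and $(\bar x(t),\bar x(t))$. Denote these eight pairs by $(B_c,d_c)$. For $a,b\in\mathcal M(t)$ and $\zeta=\delta_a-\delta_b$, the *delay kernel* is the even step function

$$
k(s)=-\sum_cB_c(\zeta,\zeta)\operatorname{sgn}(d_c)\,\mathbf 1_{\{|s|<|d_c|\}},\qquad \kappa=k(0). \tag{3}
$$

Its successive values depend on $t,a,b$ and $\mathcal C$, but not on $\tau\in\mathcal C$. We call the pair $a,b$ *attractive* at $t$ if $\kappa>0$.

For a single delay, $k=\kappa\mathbf 1_{(-\varepsilon,\varepsilon)}$. Writing $Z_i=f_i(\cdot,\cdot,a)-f_i(\cdot,\cdot,b)$, one finds

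$$
\kappa=-\langle\bar p,\partial_y(Z_1+Z_2)\,(Z_1+Z_2)\rangle\quad\text{if }\tau^2=0,\qquad
\kappa=\langle\bar p,[Z_1,Z_2]\rangle\quad\text{if }\tau^1=0 .
$$

In the bracket, $Z_i$ stands for the vector field $x\mapsto Z_i(x,x)$.

The first theorem is local and makes no assumption on the other pairs of maximizers.

**Theorem 2.1.** *Assume $(A_1)$–$(A_4)$. Let $a,b\in\mathcal M(t_0)$ alternate and be attractive at $t_0$. There exist an open interval $J\ni t_0$, an integer $N$, a number $\varepsilon_0>0$ and a weak neighborhood $\mathcal N$ of $\bar\mu$ with the following property. If $\tau\in\mathcal C$, $\varepsilon<\varepsilon_0$, and $\mu\in\mathcal N$ is a local minimizer of $(\mathbf{OCP})_\tau$, then*

$$\operatorname{Alt}_{ab}(\mu,W)<N\quad\text{for every interval }W\subset J\text{ of length at most }d(\tau).$$

For the global statements we use one of the following assumptions.

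**In case of general delays:**

- $(B)$ At each time $t$ at which $\mathcal M(t)$ is not a singleton, one of two conditions holds:
  - $(B_1)$ every two distinct elements of $\mathcal M(t)$ alternate and are attractive at $t$;
  - $(B_2)$ $\mathcal M(t)=\{a,b\}$, $\langle\bar p(t),[F_a,F_b](\bar x(t))\rangle\neq0$, and $k\ge0$.

**In case of a single delay:**

- $(C)$ The cone $\mathcal C$ is a coordinate half-axis. For every $t\in(0,T)$, the set $\mathcal M(t)$ has at most two elements and $\{t\}\times\mathcal M(t)\subset S$. Whenever it has two elements, they are attractive at $t$.

Condition $(B_2)$ describes an ordinary transversal switching. The inclusion in $(C)$ is a strict complementarity condition. For a single-input control-affine system, it only forbids a zero of the switching function in the interior of a bang arc. Neither assumption restricts the order of singular arcs or the way in which switchings accumulate.

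**Theorem 2.2.** *Assume $(A_1)$–$(A_4)$, and either $(B)$ or $(C)$. There exist $\varepsilon_0>0$, $C>0$ and a weak neighborhood $\mathcal N$ of $\bar\mu$ such that the following holds for $\tau\in\mathcal C$ with $\varepsilon<\varepsilon_0$.*

1. *Every local minimizer in $\mathcal N$ is an ordinary control. It is piecewise Lipschitz, with at most $C/d(\tau)$ jumps.*
2. *$(\mathbf{OCP})_\tau$ has an ordinary optimal control. Its optimal controls are exactly the solutions of the relaxed problem, and they all belong to $\mathcal N$.*
3. *Their extremal lifts are normal. As $\tau\to0$, the states and adjoint vectors converge uniformly to $\bar x$ and $\bar p$, and the controls converge weakly to $\bar\mu$.*

*Under $(C)$, one has in addition:*

4. *Any two jumps of a local minimizer in $\mathcal N$ are at least $\varepsilon$ apart.*
5. *Every optimal control has at most $C\varepsilon^{-2/3}$ jumps.*

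**Remark 2.3.** If every $\mathcal M(t)$ is a singleton, then $(B)$ is void and existence follows from $(A_1)$–$(A_4)$ alone.

An attractive delay can also be introduced on purpose. Add a state $z$ with $\dot z=u$, and add the running cost $\langle u(t),z(t-\tau^1)-z(t)\rangle$. This leaves $(\mathbf{OCP})$ unchanged and adds $|a-b|^2\mathbf 1_{(-\tau^1,\tau^1)}$ to the kernel.

### 2.2. The Consequence for Continuation on the Delay

Item 3 is the continuity property on which the method of [1] is based. It does not provide a path of minimizers.

**Theorem 2.4.** *Assume $(A_1)$–$(A_4)$ and $(C)$. Suppose that $\bar\mu$ is not an ordinary piecewise continuous control.*

1. *There is no weakly continuous path $s\in[0,1]\mapsto(\tau_s,\mu^s)$ starting at $(0,\bar\mu)$ such that, for every $s>0$, $\tau_s\in\mathcal C$ and $\mu^s$ is a local minimizer of $(\mathbf{OCP})_{\tau_s}$.*
2. *There is a sequence of delays in $\mathcal C$, tending to $0$, at which the optimal control is not unique.*

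The delay need not be monotone along the path, so turning points do not help. A path of extremals may exist, but it then contains points arbitrarily close to its origin that are not local minimizers.

## 3. Examples

### 3.1. Fuller's Problem With a Delay

Let $\Omega=\{-1,1\}$ and consider

$$
\min\int_0^T\Big(z(t)^2+u(t)\big(y(t-\varepsilon)-y(t)\big)\Big)dt,\qquad \dot z=y,\quad\dot y=u, \tag{4}
$$

with $(z,y)=(1,0)$ on $[-\Delta,0]$ and at $t=T$.

We use the classical solution of Fuller's problem [8, 10]. The optimal trajectory from $(1,0)$ reaches the origin at a finite time $T_F$, where the adjoint of $(z,y)$ vanishes. Before $T_F$, the switching function vanishes exactly at the switching times $T_F-cq^j$, $j\ge0$, where $q=0.2421\ldots$

For $T\ge2T_F$, follow this trajectory, rest at the origin, and then follow its time reversal. The result $\bar z$ is a normal extremal of the relaxed problem at $\varepsilon=0$. By strict convexity it is the unique solution. For $T>2T_F$, it is not generated by an ordinary control.

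**Proposition 3.1.** *Let $T\ge2T_F$. For small $\varepsilon>0$, problem (4) has an optimal control, and the number $N_\varepsilon$ of switchings of any optimal control satisfies*

$$
N_\varepsilon=\frac45\,\frac{\log(1/\varepsilon)}{\log(1/q)}+O(1)\quad\text{if }T=2T_F,\qquad
N_\varepsilon\asymp\varepsilon^{-2/5}\quad\text{if }T>2T_F .
$$

*Proof.* Any two switching times give $(A_3)$, and $(C)$ holds with $\kappa=4$. Thus Theorem 2.2 applies. Up to a constant, the cost is

$$
\int_0^Tz^2\,dt+\iint_{0<s<t<T,\ t-s<\varepsilon}\big(1-u(t)u(s)\big)\,ds\,dt .
$$

For a control with $N$ switchings, the double integral is at most $\varepsilon^2N$. For an optimal control it equals $\varepsilon^2N$, by item 4 and because the switchings stay away from $0$ and $T$.

Let $e(N)$ be the infimum of $\int(z^2-\bar z^2)$ over admissible controls with at most $N$ switchings. Then $N_\varepsilon$ minimizes $e(N)+\varepsilon^2N$. We estimate $e(N)$ for large $N$, using two facts.

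- Optimality of $\bar z$ gives $\int(z^2-\bar z^2)\ge\int(z-\bar z)^2$.
- On an interval of length $\ell$, one can replace $(1+\bar u)/2$, where $\bar u=\ddot{\bar z}$, by the indicator of a subinterval with the same mass and barycenter. This uses at most four switchings. It changes $z$ by $O(\ell^2)$ inside the interval and not at all outside.

Let $T=2T_F$. The switchings $T_F\pm cq^j$ have disjoint neighborhoods of radius proportional to $q^j$. A control with at most $N$ switchings is constant on one of these neighborhoods with $j\le N/2$. There $z$ is quadratic while $\ddot{\bar z}$ jumps, so scaling gives $\int(z-\bar z)^2\ge c'q^{5j}$. Conversely, the replacement on $[T_F-cq^j,T_F+cq^j]$ gives $e(2j+4)\le Cq^{5j}$. Hence $e(N)\asymp q^{5N/2}$.

Choose an integer $N^*$ with $q^{5N^*/2}\asymp\varepsilon^2$. Comparison with $N^*$ gives

$$c'q^{5(N_\varepsilon-N^*)/2}+(N_\varepsilon-N^*)\le C,$$

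so $N_\varepsilon-N^*$ is bounded.

Let $T>2T_F$. A bang arc of length $\ell$ inside the rest interval contributes at least $c'\ell^5$ to $\int(z-\bar z)^2$. Hence $e(N)\ge c'(N+1)^{-4}$. Conversely, enlarge the rest interval by $1/N$ at both ends, cut it into $N$ equal pieces, and make the replacement on each. This uses $O(N)$ switchings in all and costs $O(N^{-4})$. Therefore

$$c'(N_\varepsilon+1)^{-4}+\varepsilon^2N_\varepsilon\le C\varepsilon^{8/5},$$

which gives the second estimate. ∎

The same argument applies to $\dot z=u$, with $z=1$ on $[-\Delta,0]$ and at $T=3$, and with running cost $z^2+u(t)(z(t-\varepsilon)-z(t))$. The non-delayed solution rests at $0$ on $[1,2]$. An arc of length $\ell$ there costs at least $\ell^3/12$, and a regular sawtooth attains this order. Hence $e(N)\asymp N^{-2}$ and $N_\varepsilon\asymp\varepsilon^{-2/3}$. The exponent in item 5 is therefore sharp.

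### 3.2. The Sign Condition Cannot Be Dropped

Let $\Omega=\{0,1\}$, $T=2$ and $\dot z=u$, with $z=0$ on $[-\Delta,0]$ and a free endpoint. Put $y(t)=z(t)-z(t-\varepsilon)$ and minimize

$$\int_0^2\Big(uy-\lambda(t)u+\omega(t)\big(y-\chi(t)\big)^2\Big)dt .$$

For $j\ge1$, let $I_j$ be the open interval with center $1+2^{-j}$ and length $16^{-j}$, and let $I'_j$ be its open middle half. Choose the data as follows.

- The function $\lambda$ is positive on each $I_j$, vanishes at their endpoints and at $1$, and is negative elsewhere.
- On $I'_j$, it equals its maximum $h_j<|I'_j|$ over $I_j$.
- The function $\omega\ge0$ is positive exactly on the intervals $I'_j$, and $\chi$ increases linearly from $0$ to $h_j$ across $I'_j$.

With amplitudes decreasing fast enough, $\lambda,\omega,\omega\chi,\omega\chi^2$ are smooth. At zero delay the solution is $u=\mathbf 1_{\{\lambda>0\}}$. All of $(A_1)$–$(A_4)$ and $(C)$ hold, except that $\kappa=-1$.

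Take $\varepsilon=16^{-j}$ and let $U$ be the $\varepsilon$-neighborhood of $I_j$. It lies farther than $\varepsilon$ from the other intervals. For a relaxed control $u\in[0,1]$ with mass $M$ on $I_j$, the terms of the cost that involve $u|_U$ add up to at least

$$M^2/2-h_jM\ge-h_j^2/2 .$$

Equality is attained when $u=h_j/|I'_j|$ on $I'_j$ and $u=0$ on the rest of $U$, whatever $u$ is outside $U$. Conversely, equality forces $u=0$ on $U\setminus I_j$ and $y=\chi$ on $I'_j$, hence $0<u<1$ on $I'_j$.

So no relaxed solution is ordinary. Ordinary controls are weakly dense and the endpoint is free, so the ordinary and relaxed infima coincide. The problem has no optimal control for any of the delays $16^{-j}$.

### 3.3. Convexity Does Not Give Existence

Let $\Omega=[-1,1]$, $\dot z=u$, $z(0)=0$ and $\phi^2=0$, with a free endpoint. For $0<\varepsilon<1$, consider the cost

$$
\int_0^1\big(z^2+e^tu(t)^2-e^tu(t-\varepsilon)^2\big)dt
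=\int_0^1z^2\,dt-(e^\varepsilon-1)\int_0^{1-\varepsilon}e^tu^2\,dt+\int_{1-\varepsilon}^1e^tu^2\,dt .
$$

The set $\{(u,\,z^2+e^tu^2-e^tv^2+\gamma):u,v\in\Omega,\ \gamma\ge0\}$ is convex, and so is the set obtained by imposing $v=u$. This is assumption $(C_3)$ of [1]. The non-delayed problem has the unique ordinary solution $u=0$.

For $\varepsilon>0$, fast oscillations show that the infimum is $-(e^\varepsilon-1)\int_0^{1-\varepsilon}e^t\,dt$. Attaining it would require both $z=0$ and $|u|=1$ on $(0,1-\varepsilon)$. There is no optimal control.

## 4. Conclusions

Under the assumptions of Theorem 2.2, a small attractive delay makes the problem more regular than its non-delayed limit: ordinary optimal controls exist and have finitely many jumps. Under $(C)$, the proof shows that each jump carries an effective price of about $\kappa\varepsilon^2/4$. The number of jumps is then locally constant among local minimizers near $\bar\mu$, and this obstructs continuation from a sliding or chattering solution.

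The results concern fixed final time and additively coupled control delays. They say nothing about sliding or chattering points at which $\kappa=0$. That case includes a delay acting only in a drift term independent of the control, where higher-order terms must decide.

## Appendix A. Proofs of Theorems 2.1, 2.2 and 2.4

By $(A_1)$, we may assume that the data have bounded derivatives of all orders. We say that $(\tau,\mu)$ is *close* if $\mu$ is a local minimizer of $(\mathbf{OCP})_\tau$ and $(\tau,\mu)$ lies in a sufficiently small neighborhood of $(0,\bar\mu)$. Constants $C$ and symbols $O(\cdot)$ are uniform over close pairs.

### A.1. Increment Formula and Convergence of Extremals

Let $\mu$ have trajectory $x$. Write $f_i[t](\nu)=f_i(x(t),x(t-\tau^1),\nu)$, and similarly for derivatives. For a smooth function $\varphi$, let $p$ solve

$$
\dot p(t)=-\sum_i\partial_xf_i[t](\mu_{t-\alpha_i})^\top p(t)-\sum_i\partial_yf_i[t+\tau^1](\mu_{t+\tau^1-\alpha_i})^\top p(t+\tau^1), \tag{5}
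$$

with $p(T)=\nabla\varphi(x(T))$. Terms containing $p(s)$ with $s>T$ are zero. Put

$$H(t,u)=\sum_i\langle p(t+\alpha_i),f_i[t+\alpha_i](u)\rangle .$$

Let $\mu+\nu$ be another relaxed control, with trajectory $x+\xi$. Extend $\nu$ by zero outside $[0,T]$. Gronwall's lemma gives $\|\xi\|_\infty\le C\|\nu\|$. Expanding the dynamics to first order in $\xi$ and integrating $\frac d{dt}\langle p,\xi\rangle$, we obtain

$$
\begin{aligned}
\varphi\big((x+\xi)(T)\big)-\varphi\big(x(T)\big)={}&\int_0^TH(t,\nu_t)\,dt+O\big(\|\xi\|_{L^2}^2+|\xi(T)|^2\big)\\
&+\sum_i\int_0^T\big\langle p(t),\partial_xf_i[t](\nu_{t-\alpha_i})\xi(t)+\partial_yf_i[t](\nu_{t-\alpha_i})\xi(t-\tau^1)\big\rangle\,dt .
\end{aligned} \tag{6}
$$

Apply this to the components of $g$. The constraint map $G_\tau(\mu)=g(x(T))$ satisfies

$$
G_\tau(\mu+\nu)=G_\tau(\mu)+\int_0^T\Gamma_{\tau,\mu}(t,\nu_t)\,dt+O(\|\nu\|^2), \tag{7}
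$$

where $\Gamma_{\tau,\mu}$ is the corresponding vector of functions $H$, and $\Gamma_{0,\bar\mu}=\Gamma$.

At a local minimizer, the multiplier rule on the convex set of relaxed controls gives the Maximum Principle. There is $(\psi^0,\psi)\ne0$ with $\psi^0\le0$ such that, for $\varphi=\psi^0g^0+\psi\cdot g$, the measure $\mu_t$ is carried by the maximizers of $H(t,\cdot)$ for almost every $t$.

The functions $x$ and $p$ depend continuously, in the uniform norm, on $\tau$, on $\mu$ in the weak topology, and on $p(T)$. Indeed, they are equi-Lipschitz. Their integral equations are linear in the translates of $\mu$, which converge weakly, so every uniform limit solves the limiting equations.

**Lemma A.1.** *Assume $(A_1)$–$(A_3)$. Up to a positive factor, $\bar\mu$ has a unique multiplier, and it is normal. The multipliers of close pairs are normal. When normalized by $\psi^0=-1$, they converge to that of $\bar\mu$ as $(\tau,\mu)\to(0,\bar\mu)$. For small $\tau$ the relaxed problem has solutions, and they converge weakly to $\bar\mu$ as $\tau\to0$.*

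*Proof.* For any multiplier of $\bar\mu$, every $(t,a)\in S$ maximizes $H(t,\cdot)$, by continuity. Thus $H$ takes equal values at points of $S$ with the same $t$, and its tangential derivatives vanish there. If $\psi^0=0$, then $H=\psi\cdot\Gamma$, and $(A_3)$ gives $\psi=0$, which is impossible. The same argument applied to the difference of two normalized multipliers gives uniqueness.

The inequality $\int H(t,\mu'_t-\mu_t)\,dt\le0$ passes to the limit for each fixed $\mu'$. So limits of unit multipliers of close pairs are multipliers of $\bar\mu$. This proves their normality and convergence.

By normality, $0$ is interior to the convex set of vectors $\int\Gamma(t,\mu'_t-\bar\mu_t)\,dt$. Choose controls $\mu^{j,\pm}$ for which this vector is $\pm ce_j$, with $c>0$. For $z$ in the unit ball of the $\ell^1$ norm on $\mathbb R^{n'}$ and small $\beta>0$,

$$
G_\tau\Big(\bar\mu+\beta\sum_j|z_j|\big(\mu^{j,\operatorname{sgn}z_j}-\bar\mu\big)\Big)=c\beta z+O(\beta^2)+o(1)\qquad(\tau\to0),
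$$

uniformly in $z$. Brouwer's theorem gives admissible controls converging to $\bar\mu$ as $\tau\to0$. Relaxed solutions therefore exist by compactness. Their limit points are optimal at $\tau=0$, and equal $\bar\mu$ by $(A_2)$. ∎

From now on $\psi^0=-1$ and $(A_1)$–$(A_4)$ hold.

### A.2. Branches and Exchanges of Mass

For close pairs, $t\mapsto H(t,\cdot)$ is uniformly Lipschitz from $[0,T-\tau^2]$ into $C^2$, and uniformly near $\bar H$. On $(T-\tau^2,T]$ it is Lipschitz and near the last function in $(A_4)$. The control is therefore ordinary and Lipschitz on that final interval.

Fix $t_0$ and write $\mathcal M(t_0)=\{a_1,\dots,a_r\}$. By nondegeneracy, there is an open interval $J_0$ centered at $t_0$ with the following property. For close pairs and $t\in J_0\cap[0,T-\tau^2]$, the function $H(t,\cdot)$ has a unique maximizer $a_i(t)$ on each $O_{a_i}$, and no global maximizer elsewhere. The implicit function theorem shows that $a_i(t)$ and $H_i(t)=H(t,a_i(t))$ are uniformly Lipschitz. Hence

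$$
\mu_t=\sum_i\rho_i(t)\delta_{a_i(t)},\qquad \rho_i(t)>0\ \Longrightarrow\ H_i(t)=\max_jH_j(t), \tag{8}
$$

almost everywhere. The weights $\rho_i$ converge weakly to those of $\bar\mu$. If $r=1$, the control is ordinary and Lipschitz on $J_0\cap[0,T-\tau^2]$. For $t_0\in(0,T)$, we take the closure of $J_0$ inside $(0,T)$.

A *variation* is a function $v$ such that $\rho+v$ is again a probability vector at almost every time. Its norm and its *loss* are

$$\|v\|=\sum_i\int|v_i|\,dt,\qquad \mathcal L(v)=-\sum_i\int H_iv_i\,dt\ \ge0 .$$

**Lemma A.2.** *Suppose that (8) holds on an interval $I$, and that all differences $H_i-H_j$ are $L$-Lipschitz there. Let $a_i\ne a_j$ be present in $I$. Let $\eta>0$ be such that $(r-1)\eta$ does not exceed the mass in $I$ of any branch present in $I$. Then there is a variation $v$, supported in $I$, such that*

$$
\int v=\eta(e_i-e_j),\qquad\|v\|\le2(r-1)\eta,\qquad\mathcal L(v)\le\tfrac12L(r-1)^2\eta^2 .
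$$

The proof is in Appendix B. No regularity of $\rho$ is needed.

### A.3. A Second-Order Necessary Condition

Let $t_0\in(0,T)$ and $t_*\in J_0$. Let $B_c^*$ be the forms (2) evaluated at $p(t_*)$ and $(x(t_*),x(t_*))$. They act on vectors $v\in\mathbb R^r$ through the measures $\sum v_i\delta_{a_i(t_*)}$. The quantities $k^*$ and $\kappa^*$ are defined from them by (3). Put

$$Q(v)=\sum_c\iint_{t-s>d_c}B^*_c\big(v(t),v(s)\big)\,ds\,dt .$$

**Lemma A.3.** *There exist $C,\ell_0>0$ such that the following holds for close pairs. Let $I\ni t_*$ be an interval of length $\ell\in[\varepsilon,\ell_0]$ in the middle half of $J_0$. Let $v$ be a variation supported in $I$ with $\int v=0$. If $\|v\|$ is small enough, depending on $(\tau,\mu)$, then*

$$Q(v)\le\mathcal L(v)+C\ell\|v\|^2 . \tag{9}$$

*If $(C)$ holds and $\mu$ is a solution of the relaxed problem, no smallness of $\|v\|$ is required.*

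*Proof.* **Step 1: corrections with quadratic loss.** Choose a basis among the vectors in $(A_3)$, and use it as the standard basis $(e_j)$ of $\mathbb R^{n'}$. We claim that, for small $\beta>0$, there are relaxed controls $\mu+\nu^{j,\pm}$ with

$$
\|\nu^{j,\pm}\|\le C\beta,\qquad
\int H(t,\nu_t^{j,\pm})\,dt\ge-C\beta^2,\qquad
\Big|\int\Gamma_{\tau,\mu}(t,\nu_t^{j,\pm})\,dt\mp\beta e_j\Big|_1\le\frac\beta3 . \tag{10}
$$

If $e_j=\Gamma(t_j,a)-\Gamma(t_j,b)$, fix a short interval around $t_j$. Both $a$ and $b$ are present in it for close pairs. Apply Lemma A.2 there with $\eta=\beta$, in either direction.

If $e_j=\partial_u\Gamma(t_j,a)e$, the branch through $a$ has a mass $M$, bounded below, in a fixed short interval around $t_j$. Choose a smooth vector field tangent to $\Omega$ and equal to $e$ at $a$. On this interval, move the branch along its flow for time $\pm\beta/M$. The loss is $O(\beta^2)$, because the branch consists of critical points of $H(t,\cdot)|_\Omega$.

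In both cases the last inequality in (10) holds when the interval is short, the pair is close and $\beta$ is small. Indeed, $\Gamma_{\tau,\mu}$ and $\partial_u\Gamma_{\tau,\mu}$ converge uniformly near $t_j$. Under $(C)$, each exchange involves just two branches, whose masses are bounded below. Then (10) holds for all $\beta$ below a uniform threshold.

**Step 2: restoring the terminal constraint.** Assume $v\neq0$ and put $\nu_t=\sum v_i(t)\delta_{a_i(t)}$. For $|z|_1\le1$, set

$$\tilde\nu(z)=(1-\ell)\nu+\ell\sum_j|z_j|\,\nu^{j,\operatorname{sgn}z_j}.$$

By convexity, $\mu+\tilde\nu(z)$ is a relaxed control. The functions $\Gamma_{\tau,\mu}(t,a_i(t))$ are Lipschitz on $I$ and $\int v=0$, so

$$\int\Gamma_{\tau,\mu}(t,\nu_t)\,dt=O(\ell\|v\|).$$

Also $\|v\|\le2\ell$. Thus (7) and (10) give

$$
\frac{G_\tau(\mu+\tilde\nu(z))}{\ell\beta}=z+E(z),\qquad|E(z)|_1\le\frac13+C\frac{\|v\|}\beta+C\ell\beta .
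$$

Take $\beta=C_1\|v\|$ with $C_1$ large, and then $\ell_0$ small, so that $|E|_1\le1$. Brouwer's theorem applied to $-E$ gives an admissible control $\mu+\tilde\nu$ such that

$$
\|\tilde\nu-\nu\|\le C\ell\|v\|,\qquad\int H(t,\tilde\nu_t)\,dt\ge-\mathcal L(v)-C\ell\|v\|^2 . \tag{11}
$$

**Step 3: the quadratic term.** Let $x+\xi$ be the trajectory of this control. Write $f_j^*(v)=\sum_iv_if_j(x(t_*),x(t_*),a_i(t_*))$, and put

$$\xi_0(t)=\sum_{j=1}^2\int_{-\infty}^{t-\alpha_j}f_j^*(v(s))\,ds .$$

Since $\int v=0$, the function $\xi_0$ vanishes outside an interval of length $2\ell$. Its size is $O(\|v\|)$.

The derivative of $\xi-\xi_0$ is bounded by $C(|\xi(t)|+|\xi(t-\tau^1)|)$ plus a function whose integral is $O(\ell\|v\|)$. Since $\int|\xi_0|=O(\ell\|v\|)$, Gronwall's lemma gives $\|\xi-\xi_0\|_\infty\le C\ell\|v\|$. In particular,

$$\|\xi\|_{L^2}^2+|\xi(T)|^2\le C\ell\|v\|^2 .$$

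Apply (6) to $\tilde\nu$, with $\varphi=-g^0+\psi\cdot g$. In its last line, replace $\tilde\nu$ by $\nu$ and $\xi$ by $\xi_0$, and freeze the coefficients at $t_*$. The error is $O(\ell\|v\|^2)$. After shifting $t$ by $\alpha_i$, the resulting expression is $Q(v)$.

The left side of (6) is nonpositive by minimality. Together with (11), this proves (9). ∎

### A.4. Proof of Theorem 2.1

Let $J$ be centered at $t_0$, with a small length $\ell$ to be fixed. We use Lemma A.3 with $I=J$ and $t_*=t_0$. For close pairs, $\kappa^*\ge\kappa/2$. Let $\zeta\in\mathbb R^r$ be the difference of the basis vectors corresponding to $a$ and $b$, and put $K=\sum_cB^*_c(\zeta,\zeta)$.

Fix an integer $N$. Since $a$ and $b$ alternate at $t_0$, the interval $J$ contains $N+1$ disjoint compact intervals in which both are present for $\bar\mu$. Both are then present in these intervals for close pairs.

Suppose that some $W\subset J$, of length at most $d(\tau)$, contains $N$ disjoint intervals in which both are present for $\mu$. Call them the *near blocks*. For small $\varepsilon$, discard one of the $N+1$ fixed intervals so that the others are farther than $\varepsilon$ from $W$ and from one another. Call them the *far blocks*.

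Apply Lemma A.2 with a common small $\eta$, with net mass $\eta\zeta$ on each near block and $-\eta\zeta$ on each far block. The sum $v$ is a variation, and

$$\int v=0,\qquad\|v\|\le CN\eta,\qquad\mathcal L(v)\le CN\eta^2 .$$

We compute $Q(v)$. The interaction of each block with itself is $O(\eta^2)$. For distinct blocks $I'$ and $I''$, the indicator of $\{t-s>d_c\}$ is almost everywhere constant on $I'\times I''$ and on $I''\times I'$. The two constants add up to $1-\operatorname{sgn}d_c$ if both blocks are near, and to $1$ otherwise.

Consequently, two near blocks contribute $\eta^2(K+\kappa^*)$. Any other pair contributes $\eta^2K$ times the product of the signs of its blocks. There are $N$ signs of each kind, so the sum of these products over all unordered pairs of blocks is $-N$. Hence

$$Q(v)=\eta^2\Big(\kappa^*\frac{N(N-1)}2-KN+O(N)\Big).$$

Inequality (9) gives

$$\frac\kappa4N(N-1)\le CN+C\ell N^2,$$

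with $C$ independent of $N$ and $\ell$. Choose $\ell$ so that $C\ell\le\kappa/8$, and then $N$ so large that this inequality fails. These choices determine $J$, $\varepsilon_0$ and $\mathcal N$. ∎

### A.5. Proof of Theorem 2.2 Under $(B)$

Let $\Sigma$ be the set of times in $J_0$ in every neighborhood of which at least two branches are present. It is closed in $J_0$. On each component of its complement, the control coincides almost everywhere with a single branch.

Under $(B_1)$, apply Theorem 2.1 to every pair. Near $t_0$, each open interval of length $d(\tau)$ then contains a bounded number of points of $\Sigma$, since distinct points have disjoint neighborhoods. Thus $\Sigma$ has $O(1/d(\tau))$ points near $t_0$.

Now let $\mathcal M(t_0)=\{a_1,a_2\}$. Write $\rho=\rho_1$ and $\sigma=H_1-H_2$. By (8), $\sigma$ vanishes on $\Sigma$. Differentiating $H$ by means of (1) and (5), for $|t-t_*|\le\ell$ and $\ell\ge\varepsilon$, we obtain

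$$
\dot H_i(t)=\sum_c\Big(B_c^*\big(e_i,\boldsymbol\rho(t-d_c)\big)-B_c^*\big(\boldsymbol\rho(t+d_c),e_i\big)\Big)+O(\ell),
$$

where $\boldsymbol\rho=(\rho,1-\rho)$. The term containing $\dot a_i$ vanishes because $a_i(t)$ is critical along $\Omega$. Substituting $\boldsymbol\rho=e_2+\rho(e_1-e_2)$ gives

$$
\dot\sigma=h^*+\frac d{dt}(k^**\rho)+O(\ell),\qquad
h^*=\big\langle p(t_*),[F_{a_2(t_*)},F_{a_1(t_*)}](x(t_*))\big\rangle . \tag{12}
$$

For $t_*=t_0$, the numbers $h^*$ converge to the corresponding non-delayed value $\bar h$. Formula (12) also holds for the non-delayed function $\bar\sigma$, with zero kernel.

Under $(B_2)$, order the branches so that $\bar h>0$. We may replace $k^*$ in (12) by the non-delayed kernel $k\ge0$, with an error $o(1)$. Indeed, the convolution of $\rho$ with the indicator of an interval is $1$-Lipschitz. So, on a short fixed interval $J$ around $t_0$ and for close pairs,

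$$\frac d{dt}(\sigma-k*\rho)\ge\bar h/2 .$$

Moreover, $\sigma$ is negative near the left end of $J$ and positive near the right end. Let $s_-\le s_+$ be its first and last zeros. Then $\rho=0$ before $s_-$ and $\rho=1$ after $s_+$, so

$$(k*\rho)(s_-)\le\int_0^\infty k\le(k*\rho)(s_+).$$

It follows that $\bar h(s_+-s_-)/2\le0$. There is exactly one jump in $J$.

Cover $[0,T]$ by finitely many of these intervals and of those on which $r=1$. Counting also the possible jump at $T-\tau^2$, we obtain item 1. By Lemma A.1, relaxed solutions exist and lie in $\mathcal N$ for small $\tau$. They are therefore ordinary, and items 2 and 3 follow. ∎

### A.6. Proof of Theorem 2.2 Under $(C)$

Let $\mathcal M(t_0)$ have two elements. For $v=(w,-w)$ with $\int w=0$, symmetrization gives

$$Q(v)=\frac12\iint k^*(t-s)w(t)w(s)\,ds\,dt,\qquad\mathcal L(v)=-\int\sigma w\,dt . \tag{13}$$

#### A.6.1. Separation of the Jumps

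If $\bar h\ne0$, Section A.5 gives a single jump near $t_0$. Assume $\bar h=0$. On a short interval $J$ around $t_0$, of length $\ell$, formula (12) gives

$$\big|\dot\sigma(t)-\kappa^*\big(\rho(t+\varepsilon)-\rho(t-\varepsilon)\big)\big|\le\gamma . \tag{14}$$

For close pairs we can arrange that $\gamma<\kappa^*/100$, and that $C\ell\le\gamma$ in (9). We restrict $\Sigma$ to $J$ and claim the following.

**(P)** *If two distinct points of $\Sigma$ are less than $\varepsilon$ apart, no point of $\Sigma$ is farther than $\varepsilon$ from both.*

Suppose that there is such a triple. Apply Lemma A.2 in tiny neighborhoods of its three points, with masses $\eta,\eta,-2\eta$ for $w$. By (14), we may take $L=\kappa^*+\gamma$. Then

$$Q(v)=4\kappa^*\eta^2,\qquad\mathcal L(v)\le3(\kappa^*+\gamma)\eta^2,\qquad\|v\|\le8\eta .$$

Inequality (9) gives $\kappa^*\le67\gamma$, a contradiction. This proves (P).

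Suppose first that the two maximizers alternate at $t_0$. For close pairs, $\Sigma$ meets two fixed disjoint compact subintervals of $J$. For small $\varepsilon$, (P) then shows that its points are at least $\varepsilon$ apart.

Suppose next that they do not alternate. By $(C)$, the control $\bar\mu$ has an isolated switching at $t_0$, and $\bar\sigma$ has no other zero nearby. Shrink $J$ and order the branches so that $\bar\sigma$ passes from negative to positive. Let $s_\pm$ be the extreme points of $\Sigma$ and put $D=s_+-s_-$. Then $\rho=0$ before $s_-$ and $\rho=1$ after $s_+$. In particular, if $\Sigma$ is finite, it has an odd number of points.

Assume that two points of $\Sigma$ are less than $\varepsilon$ apart. By (P), $0<D<3\varepsilon$. By (14), $\sigma$ is strictly increasing on $[s_+-\varepsilon,s_-+\varepsilon]$ whenever this interval is nondegenerate. Since $\sigma(s_\pm)=0$, this excludes $D\le\varepsilon$.

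Call the points of $\Sigma\setminus\{s_\pm\}$ *inner*. By (P), an inner point at distance less than $\varepsilon$ from one extreme point is at distance at most $\varepsilon$ from the other.

- If $D<2\varepsilon$, all inner points lie in $[s_+-\varepsilon,s_-+\varepsilon]$. By monotonicity there is at most one, and by parity exactly one. At that point $\sigma$ passes from nonnegative to nonpositive values. This contradicts its strict increase.
- If $D\ge2\varepsilon$, all inner points lie in $[s_-+\varepsilon,s_+-\varepsilon]$. The two points less than $\varepsilon$ apart are therefore inner. Any two inner points are less than $\varepsilon$ apart, so by (P) they must be the endpoints of this interval. Thus $\Sigma$ has four points, which contradicts parity.

The points of $\Sigma$ are therefore at least $\varepsilon$ apart in every case. A finite covering, as in Section A.5, gives items 1–4.

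#### A.6.2. Number of Jumps

Let $\mu$ be optimal. Take a closed interval $I$ of length $\ell=\varepsilon^{2/3}$ near a time with two maximizers. Suppose that it contains $N_I$ jumps.

On $I$, replace $\rho$ by the indicator of an interval with the same mass and barycenter, or by $0$ if the mass is zero. This interval lies in $I$ because $0\le\rho\le1$. Call the new function $\rho'$, and put $w=\rho'-\rho$.

By (12), $\sigma-k^**\rho$ differs from an affine function by $O(\ell^2)$ on $I$. Since $w$ is orthogonal to affine functions, (9) and (13) give

$$\frac12\iint k^*(t-s)\big(\rho'(t)\rho'(s)-\rho(t)\rho(s)\big)\,ds\,dt\le C\ell^3 . \tag{15}$$

Only the $\varepsilon$-neighborhood of $I$ matters here. Extend both functions by the same constants beyond it, without adding jumps. Let $P(\rho)$ be the area of the set

$$\{(s,t):0<t-s<\varepsilon,\ \rho(s)\ne\rho(t)\}.$$

For values in $\{0,1\}$, one has $2\rho(t)\rho(s)=\rho(t)+\rho(s)-|\rho(t)-\rho(s)|$. Since $\int w=0$, the left side of (15) equals $\frac12\kappa^*(P(\rho)-P(\rho'))$.

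Each jump contributes at most $\varepsilon^2/2$ to $P$, and exactly this amount when the jumps are at least $\varepsilon$ apart. The function $\rho'$ has at most four jumps in $I$. Hence

$$\frac{\kappa^*\varepsilon^2}4(N_I-4)\le C\varepsilon^2 .$$

So $N_I$ is uniformly bounded. Covering by $O(\varepsilon^{-2/3})$ such intervals proves item 5. ∎

### A.7. Proof of Theorem 2.4

For a close pair with $\tau\in\mathcal C$, let $N(\tau,\mu)$ be the number of jumps in $(0,T-\tau^2)$. These jumps lie in a fixed compact subset of $(0,T)$, and they are at least $\varepsilon$ apart. Their sizes are bounded below, and the control is uniformly Lipschitz between them.

Consider a sequence of such pairs converging to another one, with nonzero delay. The numbers $N$ are bounded. Along a subsequence on which $N$ is constant, we may assume that the jump times converge. Their limits are distinct, and the pieces converge by the Arzelà–Ascoli theorem. The limit control therefore has the same number of jumps. Thus $N$ is locally constant.

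Since $\bar\mu$ is not ordinary and piecewise continuous, compactness gives a time at which two maximizers alternate. Any finite family of disjoint intervals in which both are present for $\bar\mu$ keeps this property for nearby controls. Hence $N(\tau,\mu)\to\infty$ as $(\tau,\mu)\to(0,\bar\mu)$.

Along a path as in item 1, $N$ would be constant on some interval $(0,s_0)$ and would tend to infinity as $s\to0$. This is impossible.

Finally, suppose that the optimal control is unique for all small $\tau\in\mathcal C$. It is then the unique relaxed solution, and it is normal. The last paragraph of the proof of Lemma A.1 uses only uniqueness and normality, so it applies at each of these delays. The optimal control is therefore weakly continuous in $\tau$, including at $0$. This contradicts item 1. ∎

## Appendix B. Proof of Lemma A.2

Let $\mathcal A$ be the set of indices of the branches present in $I$, and put $\lambda=(r-1)\eta$. Fix a nonempty proper subset $E\subset\mathcal A$. The function

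$$\theta=\max_{i'\in\mathcal A}H_{i'}-\max_{j'\in E}H_{j'}=\max_{i'\in\mathcal A}\ \min_{j'\in E}\,(H_{i'}-H_{j'})$$

is nonnegative and $L$-Lipschitz. It vanishes somewhere in $I$, since a branch of $E$ is present. At almost every point where $\theta>0$, all the weight is on $\mathcal A\setminus E$.

For $0<y\le\lambda$, the branches of $\mathcal A\setminus E$ have total mass at least $y$ on $\{\theta\le Ly\}$. If this set is all of $I$, this follows from the assumption on $\eta$. Otherwise, the Lipschitz bound shows that $\{0<\theta\le Ly\}$ has measure at least $y$.

Take mass $\lambda$ from these branches, in increasing order of $\theta$. At each time, give it to a branch of $E$ with the largest Hamiltonian. The resulting variation $v_E$ satisfies

$$
\|v_E\|=2\lambda,\qquad\mathcal L(v_E)\le\int_0^\lambda Ly\,dy=\frac{L\lambda^2}2,\qquad\int v_E=\lambda w_E,
$$

where $w_E$ is a probability vector on $E$ minus a probability vector on $\mathcal A\setminus E$.

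We claim that $(e_i-e_j)/(r-1)$ lies in the convex hull of the vectors $w_E$. Let $c\in\mathbb R^{\mathcal A}$ be nonconstant. Order its coordinates, and let $E$ consist of the indices above the largest gap. Then

$$c\cdot w_E\ge\frac{\max c-\min c}{r-1}\ge\frac{c\cdot(e_i-e_j)}{r-1}.$$

For constant $c$, both sides vanish. No hyperplane strictly separates the vector from the convex hull, which proves the claim.

Variations form a convex set, the norm is convex and the loss is linear. The corresponding convex combination of the $v_E$ therefore has all the required properties. ∎
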